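\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbb I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\TDP}{\mathrm{TDP}}
\newcommand{\Hit}{\mathrm{Hit}}
\allowdisplaybreaks

\begin{document}

\title{The Exact Limit of Robust Mutual Fund Selection\\ with False Discovery Rate Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how small an alpha can be and still be identified among a large number of funds. The pricing errors may have any tails, any dependence across funds and any serial dependence in their magnitudes, and their law may range over any class. The only structural assumption is that the sign of each period's error vector can be reversed without changing the law. When skill is sparse and $T/\log N\to\infty$, the minimax boundary, with its exact constant, is given by the realized Fisher information of a least favourable mixture of the laws in the class. The upper and lower bounds agree up to an arbitrarily small Gaussian perturbation of the errors and $o(T)$ additional periods. The procedure that attains the boundary controls the false discovery rate in finite samples under every sign-symmetric law. Any latent structure that carries $o(NT)$ nats of information costs no power. In particular, for heavy-tailed models with a growing number of latent factors of arbitrary strength, one procedure matches an oracle that observes the factors, the volatilities and the covariance matrix.
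\end{abstract}

\section{Introduction}

An investor who screens thousands of mutual funds wants to retain as many skilled funds as possible and few lucky ones. Since \cite{barras}, the second aim has usually been expressed as a bound on the false discovery rate (FDR) of \cite{bh}. Two features of returns make the first aim difficult. Funds move together in ways that observed factors do not explain, and their errors have heavy tails.

A series of procedures responds to these features. \cite{landu} and \cite{giglio} remove latent factors, and \cite{farm} combine factor adjustment with Huber estimation. \cite{wang} use spatial signs, without and with a robust factor adjustment (SS-BH and FSS-BH). Their asymptotic theory assumes a common radial variable, a fixed number of pervasive latent factors, weak residual correlation and $\log N=o(T^{1/5})$, where $N$ is the number of funds and $T$ the length of the record. \cite{zsf} improve on SS-BH and show that inverse-norm weights are best within a class of radially weighted estimators. These results compare one statistic with another. They do not say how much power is available to the best of all procedures, or how much is lost because the tails and the dependence are unknown.

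Exact selection boundaries are known for special errors. \cite{acc} and \cite{acr} treat independent coordinates. For Gaussian errors with a sparse precision matrix $\Omega$, \cite{lizhong}, building on \cite{halljin} and \cite{jijin}, show that the boundary is governed by the diagonal of $\Omega$. \cite{ghosh} study Bayes optimality under one Gaussian factor. For a single location parameter, \cite{huber} identified the minimax variance through the least informative law of a convex class, and \cite{gupta} obtained finite-sample guarantees in terms of smoothed Fisher information. We know of no counterpart for large-scale selection under general dependence.

This article supplies one. Suppose that about $n=N^{1-\kappa}$ funds are skilled. Let $q$ be the joint density of the \emph{entire panel} of errors, averaged over a prior for everything that is unknown. In the simplest form of our result, fund $i$ can be identified exactly when
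\begin{equation}\label{eq:intro}
\alpha_i^2\sum_{t=1}^T\Big(\frac{\partial\log q}{\partial x_{it}}\Big)^2>2\log\frac Nn ,
\end{equation}
the derivatives being evaluated at the realized errors. The minimax power over a class of laws is the fraction of funds satisfying \eqref{eq:intro} under the least favourable prior. No moments, factor structure, sparsity of the dependence, stationarity or mixing are required.

It is not evident that a local quantity should decide this problem. The relevant error probabilities are polynomially small in $N$, the periods are dependent under $q$, and the other skilled funds move the data far from the null law. Three arguments overcome these difficulties. First, the score of an arbitrary Gaussian-smoothed law is close to a Lipschitz map, with a constant free of the dimension, at most noise levels. Second, a masking step keeps this map from reacting to the signals nonlinearly. Third, a sequential tilting of the posterior law of the noise bounds the likelihood ratio by half the left side of \eqref{eq:intro}, to first order. FDR control itself uses known tools, namely screening and cleaning \citep{wr} and weighted e-BH \citep{ebh}.

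Section \ref{sec2} presents the model and the procedure. Section \ref{sec3} contains the minimax theorem and the adaptation theorem. Section \ref{sec4} evaluates the boundary in latent factor models, and Section \ref{sec5} concludes. The Appendix contains the proofs.

\textsc{Notations.} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, to which all Lipschitz constants refer. For a law $Q$ on a Euclidean space, $Q_h$ is its convolution with $N(0,h\mathbf I)$, $q_h$ is the density of $Q_h$, and $s=-\nabla\log q_h$ is its score. The constant $K\ge2$ is fixed throughout.

\section{Score-Ranked Fund Selection Procedure}\label{sec2}

In the linear factor pricing model, the excess return of fund $i$ in month $j$ is
\begin{equation}\label{eq:lfpm}
Y_{ij}=\alpha_i+\beta_i^\top f_j+\varepsilon_{ij},\qquad f_j\in\R^p,
\end{equation}
and we test $H_{0i}:\alpha_i\le0$ against $H_{1i}:\alpha_i>0$ for $i=1,\dots,N$. We condition on the observed factors. If the loadings are known or $p=0$, a \emph{period} is a month and the benchmark-adjusted return vector is $\alpha$ plus an error.

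Otherwise a period is a window of $\ell>p$ months, with $\ell$ fixed. Suppose that its $\ell\times p$ factor matrix $F_t$ has full rank. Choose an $\ell\times(\ell-p)$ matrix $O_t$ with orthonormal columns such that $O_t^\top F_t=0$ and $O_t^\top\mathbf 1=(c_t,0,\dots,0)^\top$ with $c_t\ge0$. Multiply the $N\times\ell$ matrix of returns by $O_t$ and stack the columns. The result is the maximal invariant under changes of the loadings, which may differ between windows.

In both cases the data take the form
\begin{equation}\label{eq:model}
X_t=c_t\alpha+e_t\in\R^M,\qquad t=1,\dots,T+T_0,
\end{equation}
where $c_t\ge0$ is known and $\alpha$ is padded with $M-N$ zeros. The last $T_0$ periods are a short hold-out sample. We call the errors \emph{sign-symmetric} if $(\sigma_te_t)_t$ has the same law as $(e_t)_t$ for every choice of signs $\sigma_t=\pm1$. This is a vector form of the orthant symmetry of \cite{efron}. Only whole vectors are flipped, so the dependence between funds is unrestricted. Independent symmetric vectors qualify, as do their mixtures over volatility paths, regimes or unknown parameters.

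Let $\theta_i=\ind(\alpha_i>0)$, and let $\delta_i=1$ if fund $i$ is selected and $\delta_i=0$ otherwise. Put
\[
\FDP=\frac{\sum_i(1-\theta_i)\delta_i}{1\vee\sum_i\delta_i},\qquad
\TDP=\frac{\sum_i\theta_i\delta_i}{1\vee\sum_i\theta_i}.
\]
The FDR is $\E(\FDP)$ and the power is $\E(\TDP)$. Our impossibility results bound the \emph{net power} $\E(\TDP-\FDP)$, which is one minus the risk used by \cite{acc} and \cite{acr}. Subtracting the FDP is necessary, since selecting all funds with probability $\gamma$ has power $\gamma$ without using the data.

The procedure first ranks the funds using the $M\times T$ matrix $X=(X_1,\dots,X_T)$. Let $R_i$ be the rank of fund $i$, with $1$ the best. It then computes
\[
E_i=\prod_{t>T}\Big(1+\frac{\tanh X_{it}}{2\sqrt{T_0}}\Big),\qquad
\mathcal A_k=\Big\{i:E_i\ge\frac{R_iH_N}{\gamma k}\Big\},\qquad H_N=\sum_{k=1}^N\frac1k,
\]
and selects $\mathcal A_{\hat k}$, where $\hat k=\max\{k\ge1:|\mathcal A_k|\ge k\}$. If there is no such $k$, nothing is selected. We call this the SR-eBH procedure, for ``score-ranked e-BH''.

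\begin{theorem}\label{th1}
If the errors are sign-symmetric, then SR-eBH has $\mathrm{FDR}\le\gamma$ for every $N$, $T$, $T_0$, every $\alpha\in\R^N$ and every ranking computed from $X$ and independent randomization.
\end{theorem}

The power depends on the ranking. For $M\times T$ matrices, define
\[
\langle A,A'\rangle_i=\sum_{t\le T}c_t^2A_{it}A'_{it},\qquad \|A\|_i^2=\langle A,A\rangle_i .
\]
A map $\Psi:\R^{M\times T}\to\R^{M\times T}$ is \emph{equivariant} if it commutes with sign changes of columns. Algorithm \ref{alg} turns any such map into a ranking. One should think of $\Psi$ as an approximation to the score of the panel.

\begin{algorithm}[ht]
\caption{Ranking from an equivariant map $\Psi$}\label{alg}
\begin{algorithmic}[1]
\State Split $\{1,\dots,T\}$ into folds $\cT_1,\dots,\cT_B$ of size at most $\lceil T/B\rceil$.
\State Draw $G\sim N(0,\varsigma^2\mathbf I_M)$ with $\varsigma=(T^{-1}\log N)^{1/4}$. Let the mask $G^b$ be the matrix whose column $t$ is $0$ for $t\in\cT_b$ and $c_tG$ otherwise.
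\State For $t\in\cT_b$, let column $t$ of $\Psi^*(X)$ be column $t$ of $\Psi(X+G^b)$.
\State Rank the funds in decreasing order of
\[
S_i(X)=\frac{\sum_{t\le T}c_t\Psi^*_{it}(X)}{\|\Psi(X)\|_i+\sqrt B\,\|\Psi^*(X)-\Psi(X)\|_i+\sqrt{T_0}} .
\]
\end{algorithmic}
\end{algorithm}

For the analysis of power we use the following conditions.
\begin{itemize}
\item[(C1)] The errors are sign-symmetric, $N\to\infty$, $T/\log N\to\infty$, $M\le KN$ and $c_t\le K$. Moreover, $T_0=\lceil T/\sqrt{\log N}\rceil$ and $1/\log N\le\gamma<1$.
\item[(C2)] The $\theta_i$ are i.i.d.\ Bernoulli$(\pi_N)$ and independent of the errors, with $\pi_N=N^{-\kappa}$ and $\kappa\in[1/K,1-1/K]$. For arbitrary numbers $a_i\in[1/K,K]$,
\[
\alpha_i=\theta_ia_i\rho,\qquad \rho=\sqrt{2\kappa T^{-1}\log N}.
\]
\item[(C3)] $N^{-1}\sum_{i\le N}\Pp\{T_0^{-1}\sum_{t>T}c_t\ind(|e_{it}|\le K)<1/K\}\to0$.
\end{itemize}
Condition (C2) is the usual rare and weak signal model, and $n=N\pi_N$ is the expected number of skilled funds. Condition (C3) says that a typical fund has an error of order one in a positive fraction of the informative hold-out periods. It places no restriction on the tails.

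Let $Q$ be a law on $\R^{M\times T}$ and let $s$ be the score of $Q_h$. The \emph{realized information} of fund $i$ and the corresponding power curve are
\begin{equation}\label{eq:info}
I_i(x)=\frac1T\|s(x)\|_i^2,\qquad
\Pi_h(Q;\tau)=\frac1N\sum_{i\le N}Q_h\big(a_i^2I_i>\tau\big).
\end{equation}
For $c_t=1$, the event $a_i^2I_i>1$ is \eqref{eq:intro}. From now on, $0<h_0<h_1$ and $\eta\in(0,1)$ are fixed but arbitrary. All $o(1)$ terms are uniform in the laws, $\kappa$, $(a_i)$ and $h\in[h_0,h_1]$, provided (C3) holds uniformly where it is assumed.

\begin{theorem}\label{th2}
Suppose (C1)--(C3) hold and $(e_1,\dots,e_T)\sim Q_h$, where $Q$ is sign-symmetric and $h\in[h_0,h_1]$. Fix $L$ and $B\ge8K^4/h_0$. If $\Psi$ is equivariant and $L$-Lipschitz and $\E_{Q_h}\|\Psi-s\|^2\le\zeta NT$, then SR-eBH with Algorithm \ref{alg} satisfies
\[
\E(\TDP)\ge\Pi_h(Q;1+\eta)-64K^4\zeta/\eta^2-o(1),
\]
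uniformly in $\Psi$.
\end{theorem}

Thus an approximation of the score in mean square, on average over funds and periods, is enough. No rate and no uniformity over funds are needed.

\section{Minimax Limit under an Unknown Error Law}\label{sec3}

Let $\cP$ be any nonempty class of sign-symmetric laws on $\R^{M\times T}$. It may depend on $N$ and $T$ in any way. Let $\mathrm{conv}\,\cP$ be the set of its finite mixtures, and define
\[
\Pi(Q;\tau)=\frac1{h_1-h_0}\int_{h_0}^{h_1}\Pi_h(Q;\tau)\,dh,\qquad
\Pi^*(\cP;\tau)=\inf_{Q\in\mathrm{conv}\,\cP}\Pi(Q;\tau).
\]
The following is our main result.

\begin{theorem}\label{th3}
Suppose (C1) and (C2) hold.
\begin{itemize}
\item[(i)] Every selection procedure based on $X$ satisfies
\[
\inf_{P\in\cP}\E_{P_{h_1}}(\TDP-\FDP)\le\Pi^*(\cP;1-\eta)+o(1).
\]
\item[(ii)] There is a ranking, depending on $\cP$, $\kappa$ and $(a_i)$ but not on $P$, with the following property. Whenever $(e_1,\dots,e_T)\sim P_{h_0}$ for some $P\in\cP$ and (C3) holds, SR-eBH satisfies
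\[
\E(\TDP)\ge\Pi^*(\cP;1+\eta)-o(1).
\]
\end{itemize}
\end{theorem}

By Theorem \ref{th1}, the procedure in (ii) keeps its FDR guarantee when $\cP$ or (C2) is misspecified. With $\gamma=1/\log N$, its net power obeys the same bound as its power. Parts (i) and (ii) therefore match up to a factor $1\pm\eta$ in the squared signal, a change $h_1-h_0$ in the noise variance and $T_0=o(T)$ periods. Both $\eta$ and $h_1-h_0$ can be arbitrarily small. If the errors have law $P$ itself, (ii) applies after the statistician adds noise of an arbitrarily small variance $h_0$.

The mixture accounts for the cost of learning. If the periods are i.i.d.\ with an unknown law, column $t$ of the score of $Q_h$ is the score of the predictive law of period $t$ given all other periods. Structure counts in \eqref{eq:info} exactly to the extent that it can be learned from the record.

We next give a general condition under which learning is free. Suppose that each $P\in\cP$ is generated by drawing a latent variable $Z$ from some law and then drawing the errors from $P^Z$, where $\{P^z\}$ is a given family. The variable $Z$ may contain parameters as well as realized paths of factors and volatilities. The laws $P^z$ need not be symmetric. Let $\Pi^Z(P;\tau)$ be defined like $\Pi(P;\tau)$, but with the oracle score, that of $P^Z_h$, in \eqref{eq:info}, and with probabilities taken jointly over $Z$ and the errors.
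\begin{itemize}
\item[(C4)] For each $N$, $\sup_z\E_{P^z}\|e\|^2<\infty$. There is a law $Q^\circ$ with $\sup_z\mathrm{KL}(P^z_{h_0}\,\|\,Q^\circ)=o(NT)$.
\end{itemize}

\begin{theorem}\label{th4}
Suppose (C1)--(C4) hold. There is a ranking, depending on none of $P$, $\kappa$ and $(a_i)$, for which SR-eBH has power at least $\Pi^Z(P;1+\eta)-o(1)$ under $P_{h_0}$, for every $P\in\cP$. No procedure based on $X$ has net power above $\Pi^Z(P;1-\eta)+o(1)$ under $P_{h_1}$, even if it knows $P$.
\end{theorem}

Condition (C4) is a count of parameters. It does not require $Z$ to be identifiable, so eigenvalue gaps and factor strength play no role.

\section{Applications to Latent Factor Models}\label{sec4}

\subsection{Heavy tails and factors of arbitrary strength}

Consider \eqref{eq:lfpm} with the following errors.
\begin{itemize}
\item[(C5)] We have $\varepsilon_j=\Gamma W_j+v_j\Sigma^{1/2}\xi_j$, where $W_j\in\R^r$, $v_j>0$, and the $\xi_j$ are i.i.d.\ $N(0,\mathbf I_N)$ and independent of $(W_j,v_j)_j$. The law of $(W_j,v_j)_j$ is unchanged when any of the $W_j$ change sign. The matrix $\Omega=\Sigma^{-1}$ has eigenvalues in $[1/K,K]$ and at most $d$ nonzero entries per row, and
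\[
(r+d)\log(NT)=o(N\wedge T).
\]
The entries of $\Gamma$ are at most $(NT)^K$ in absolute value. With probability tending to one, uniformly, so are the entries of all $W_j$ and all $v_j$, and $T^{-1}\sum_jv_j^{-4}\le K$.
\end{itemize}
This covers multivariate $t$ errors with any degrees of freedom, normal mixtures and serially dependent volatility. The factors may be strong, weak or absent. Define
\[
\mathcal V=\frac1T\sum_{t\le T}\ \min_{\beta\in\R^p}\sum_{j\in\text{period }t}\frac{(1-\beta^\top f_j)^2}{v_j^2},
\]
which equals $T^{-1}\sum_{t\le T}v_t^{-2}$ when $p=0$.

\begin{corollary}\label{cor}
Suppose (C1)--(C3) and (C5) hold. There is a ranking, depending on none of $\Gamma$, $\Sigma$, $\kappa$, $(a_i)$ and the law of $(W_j,v_j)_j$, for which SR-eBH satisfies
\[
\E(\TDP)\ge\frac1N\sum_{i\le N}\Pp\big(a_i^2\Omega_{ii}\mathcal V>1+\eta\big)-o(1).
\]
Every procedure based on $X_1,\dots,X_{T+T_0}$, even one that observes $\Gamma$, $\Sigma$ and all $(W_j,v_j)$, has net power at most $N^{-1}\sum_{i\le N}\Pp(a_i^2\Omega_{ii}\mathcal V>1-\eta)+o(1)$.
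\end{corollary}

Here both bounds concern the same errors and the same periods.

Long windows lose nothing when the loadings are constant. Let $(f_j)$ and $(v_j)$ be independent i.i.d.\ sequences with fixed laws, with $\E f_jf_j^\top$ finite and nonsingular. Let $\beta_*$ attain $\omega=\min_\beta\E(1-\beta^\top f_j)^2$. By the law of large numbers, the information per month $\Omega_{ii}\mathcal V/\ell$ tends to $\omega\Omega_{ii}\E v^{-2}$ as $T\to\infty$ and then $\ell\to\infty$. Conversely, take the constant loadings $\beta_i=-\alpha_i\beta_*$. The mean of $Y_{ij}$ is then $\alpha_i(1-\beta_*^\top f_j)$, and the Gaussian calculation in the proof of Corollary \ref{cor} gives the same limit for procedures that use the raw returns.

Table \ref{tab} compares this limit with existing statistics for the scatter matrix and the three elliptical laws simulated by \cite{wang}. The record length needed for a given alpha is inversely proportional to the entry. Under $t_3$ errors the optimal procedure needs about half as many months as the spatial-sign statistic, and three fifths as many as inverse-norm weighting.

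\begin{table}[ht]
\centering
\caption{Asymptotic information per month for $\omega=1$, $\Sigma=(0.5^{|i-k|})$ and $1<i<N$. The two middle columns are computed from the variance formulas of \cite{wang} and \cite{zsf}.}\label{tab}
\begin{tabular}{lcccc}
\toprule
& Least squares & Spatial sign & Inverse norm & Optimum\\
& $1/\E v^2$ & $(\E v^{-1})^2$ & $\E v^{-2}$ & $\Omega_{ii}\E v^{-2}$\\
\midrule
Normal & 1.00 & 1.00 & 1.00 & 1.67\\
$t_3$ & 0.33 & 0.85 & 1.00 & 1.67\\
$0.8N(0,\Sigma)+0.2N(0,9\Sigma)$ & 0.38 & 0.75 & 0.82 & 1.37\\
\bottomrule
\end{tabular}
\end{table}

\subsection{As many factors as periods}

The theory also gives the price of a structure too rich to be removed. Let $p=0$, $T\log N=o(N)$ and $e_t=T^{-1/2}\Gamma W_t+\xi_t$, where there are $r=T$ factors and all entries of $\Gamma$, $W_t$ and $\xi_t$ are i.i.d.\ standard normal. This law has the form $P_{1/2}$, so we may take $[h_0,h_1]$ to be a short interval on either side of $1/2$.

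Take $Z=W=(W_1,\dots,W_T)$, conditioned on having entries bounded by $NT$. The net argument in the proof of Corollary \ref{cor} verifies (C4), because $T^2\log(NT)=o(NT)$. Given $W$, the rows of the panel at noise level $h$ are i.i.d.\ $N(0,C_h)$ with $C_h=(h+1/2)\mathbf I+W^\top W/T$. Hence the oracle information of each fund is $T^{-1}\mathrm{tr}\,C_h^{-1}+o_p(1)$. At $h=1/2$ this tends to $(\sqrt5-1)/2$ by the Marchenko--Pastur law. The boundary is therefore $a_i^2=(1+\sqrt5)/2$. It lies strictly between the value $1$ for an observed common component and the value $2$ for unadjusted tests.

\section{Conclusion}\label{sec5}

Under sign symmetry, the limit of sparse fund selection is set by the realized Fisher information of the panel. Factor adjustment, radial weighting and decorrelation each recover part of this information, and approximating the score recovers all of it. Finite-sample FDR control has no first-order cost.

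The results have a definite scope. The power statements concern the leading constant of the boundary, for randomly located skilled funds and null alphas equal to zero, whereas FDR control holds for all alphas. The optimal rankings are obtained by an existence argument, and we do not claim that they can be computed efficiently for every class. Theorem \ref{th2} applies to any Lipschitz equivariant approximation of the score that one can compute.

\section{Appendix}

We write $\mathbf P$ for the probability under which $i$ is uniform on $\{1,\dots,N\}$ and $\theta_i$ is set to $1$, everything else being unchanged. The symbols $\mathbf E$, $o_p$ and $O_p$ refer to $\mathbf P$. The estimates hold along arbitrary sequences of admissible parameters, which gives uniformity.

Let $N_1=\sum_i\theta_i$. Since $\E|N_1/n-1|\to0$, we may replace the denominator of the TDP by $n$ at a cost $o(1)$ in expectation. For a ranking, put
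\[
\Hit=n^{-1}\E\,\#\{i:\theta_i=1,\ R_i\le n\log^2N\}.
\]

We use some standard facts. If $x=e+\sqrt h\,g$ with $g$ standard normal and independent of $e$, then $s(x)=\E(g\mid x)/\sqrt h$ and $-\nabla^2\log q_h\preceq\mathbf I/h$. The score at a higher noise level is a conditional expectation of the score at a lower one. Hence each $\E s_{it}^2$ is nonincreasing in $h$ and at most $1/h$. Write $J(h)=\E_{Q_h}\|s\|^2$. If $Q$ has finite second moments, de Bruijn's identity states that the differential entropy of $Q_h$ has derivative $J(h)/2$ \citep{stam}.

\subsection{Proof of Theorem \ref{th1}}

Condition on the first $T$ periods, the randomization and the unordered pairs $\{e_t,-e_t\}$ for $t>T$. The ranks are then fixed, and the remaining signs are independent and uniform. If $\alpha_i\le0$, each $\tanh X_{it}$ has nonpositive conditional mean, because $\tanh$ is odd and increasing. So $E_i$ has conditional mean at most one. At least $\hat k$ funds are selected, and each of them satisfies $1/\hat k\le\gamma E_i/(R_iH_N)$. Therefore
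\[
\FDP\le\gamma\sum_{i:\alpha_i\le0}\frac{E_i}{R_iH_N},
\]
and the right side has conditional mean at most $\gamma$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

\begin{lemma}\label{lem1}
Under (C1)--(C3), SR-eBH has power at least $\Hit-o(1)$ for every ranking.
\end{lemma}

By Lemma \ref{lem1}, it suffices to prove under (C1) and (C2) that
\begin{equation}\label{eq:hit}
\Hit\ge\Pi_h(Q;1+\eta)-64K^4\zeta/\eta^2-o(1).
\end{equation}
We may assume $\zeta\le1$, so that $\E\|\Psi\|^2=O(NT)$. Write $X=x+A$, where $x=e+\sqrt h\,g$, $e\sim Q$ and $A_{it}=c_t\alpha_i$. Then $\E\|A\|^2=O(n\log N)$. Given $G$, the map $\Psi^*$ is $\sqrt BL$-Lipschitz. Put $z_N=\sqrt{2\kappa\log N}$ and $\mathcal D=\{i:S_i(X)>(1+\eta/10)z_N\}$.

\medskip\noindent\emph{Step 1. The size of $\mathcal D$.} Given the columns of $x$ up to sign, $\sum_tc_t\Psi_{it}(x)$ is a Rademacher sum with variance $\|\Psi(x)\|_i^2$. The mask $G^b$ vanishes on $\cT_b$. Hence $\sum_{t\in\cT_b}c_t\{\Psi^*_{it}(x)-\Psi_{it}(x)\}$ is also a Rademacher sum, given $G$ and everything in $x$ except the signs in $\cT_b$. The standard deviations of these $B$ sums add up to at most $\sqrt B\|\Psi^*(x)-\Psi(x)\|_i$. Hoeffding's inequality and a union bound give
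\[
\Pp\{S_i(x)>z_N\}\le(B+1)\pi_N .
\]
By the Lipschitz property, the expected number of funds with $\|\Psi(X)-\Psi(x)\|_i>1$ or $\|\Psi^*(X)-\Psi^*(x)\|_i>1$ is $O(n\log N)$. For any other fund, passing from $x$ to $X$ changes the numerator of $S_i$ by at most $\sqrt T$ and the denominator by at most $1+2\sqrt B$. The denominator is at least $\sqrt{T_0}\to\infty$. So $S_i(x)\le z_N$ implies $S_i(X)\le(1+o(1))z_N+(\log N)^{1/4}$. It follows that $\E|\mathcal D|=O(n\log N)$. Since $\mathcal D$ consists of the top-ranked funds, Markov's inequality yields
\begin{equation}\label{eq:hitD}
\Hit\ge\mathbf P(i\in\mathcal D)-o(1).
\end{equation}

\noindent\emph{Step 2. The denominator for a skilled fund.} We have
\[
\mathbf E\|\Psi(X)-\Psi(x)\|_i^2=n^{-1}\E\sum_i\theta_i\|\Psi(X)-\Psi(x)\|_i^2\le n^{-1}K^2L^2\E\|A\|^2=O(\log N),
\]
and likewise for $\Psi^*$. Also $\mathbf E\|\Psi^*(x)-\Psi(x)\|_i^2\le N^{-1}K^2L^2\sum_b\E\|G^b\|^2=O(\varsigma^2T)$. Thus the denominator of $S_i(X)$ equals $\|\Psi(x)\|_i+o_p(\sqrt T)$.

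\medskip\noindent\emph{Step 3. The numerator for a skilled fund.} Note that $\sqrt T=o(\rho T)$. We claim that for each fold,
\begin{equation}\label{eq:fold}
\sum_{t\in\cT_b}c_t\Psi_{it}(X+G^b)=\frac{\alpha_i}{\sqrt h}\sum_{t\in\cT_b}c_t^2g_{it}\Psi_{it}(x)+o_p(\rho T).
\end{equation}
Let $A^b$ be the part of $A$ in row $i$ and fold $b$, and let $A'$ be the part outside row $i$.

The signal of fund $i$ outside the fold only shifts $G_i$ by $\alpha_i$. This changes the joint law of $(x,A',G)$ by at most $\alpha_i/\varsigma\to0$ in total variation. We may therefore replace $X+G^b$ by $x+A^b+A'+G^b$.

Next we remove $A'$. Consider the event
\[
\mathcal E(y)=\big\{\|\Psi(y+A'+G^b)-\Psi(y+G^b)\|_i>1\big\}.
\]
The matrix $A'$ has the law of $A$ given $\theta_i=0$. Summing the Lipschitz bound over rows gives
\[
\mathbf P\{\mathcal E(x)\}\le\frac{K^2L^2\E\|A\|^2}{N(1-\pi_N)}=O(N^{-\kappa}\log N).
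\]
Because of the Gaussian component, the density of $x+A^b$ with respect to the law of $x$ has second moment at most $\exp(\|A^b\|^2/h)$. For $T\ge B$ we have $\|A^b\|^2\le4\kappa K^4B^{-1}\log N$, so this moment is at most $N^{\kappa/2}$. By the Cauchy--Schwarz inequality, $\mathbf P\{\mathcal E(x+A^b)\}\to0$. Outside this event, removing $A'$ changes the left side of \eqref{eq:fold} by at most $\sqrt T$.

It remains to study $\sum_{t\in\cT_b}c_t\psi_t$, where $\psi_t=\Psi_{it}(x+A^b+G^b)$. The Lipschitz property, with $\|A^b\|^2=O(\log N)$ and $\E\|G^b\|^2=o(NT)$, gives
\begin{equation}\label{eq:close}
\mathbf E\sum_{t\in\cT_b}\{\psi_t-\Psi_{it}(x)\}^2=o(T),\qquad \mathbf E\sum_{t\in\cT_b}\psi_t^2=O(T).
\end{equation}
Put $u_t=\alpha_ic_t/\sqrt h$ and $g'=g+A^b/\sqrt h$. The law of $(e,g')$ has density $\prod_{t\in\cT_b}\exp(u_tg'_{it}-u_t^2/2)$ with respect to the sign-symmetric law of $(e,g)$. Condition on $i$, $G$, the periods outside the fold and the unordered pairs $\pm(e_t,g'_t)$ inside it. The remaining signs are independent. By equivariance the $\psi_t$ are then independent, with means $\psi_t\tanh(u_tg'_{it})$ and variances at most $\psi_t^2$. Both expressions are functions of the conditioning variables. Hence
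\[
\sum_{t\in\cT_b}c_t\psi_t=\sum_{t\in\cT_b}c_t\psi_t\tanh(u_tg'_{it})+O_p(\sqrt T).
\]
Finally, $\E\{\tanh(u_tg'_{it})-u_tg_{it}\}^2=O(\rho^4)$. Together with \eqref{eq:close} and the Cauchy--Schwarz inequality, this proves \eqref{eq:fold}. Summing over folds, the numerator is $\alpha_ih^{-1/2}\langle g,\Psi(x)\rangle_i+o_p(\rho T)$.

\medskip\noindent\emph{Step 4. Replacing the noise by the score.} For a Lipschitz map $f:\R^T\to\R^T$ and a standard normal vector $w$, the second-order Stein identity \citep{bz} gives
\[
\E\{w^\top f(w)-\mathrm{div}f(w)\}^2\le\E\|f(w)\|^2+\E\|\nabla f(w)\|^2 .
\]
Apply this to row $i$ of $g$, with $f_t=c_t^2\Psi_{it}(x)$ and all other variables fixed. Here $\|\nabla f\|^2\le TK^4L^2h$, and the divergence is a function of $x$. So $\langle g,\Psi(x)\rangle_i$ is within $O(\sqrt T)$ of a function of $(i,x)$ in $L^2(\mathbf P)$. It is then at least as close to its conditional mean given $(i,x)$, which is $\sqrt h\langle s,\Psi\rangle_i$. Combining Steps 2--4, with $s$ and $\Psi$ evaluated at $x$,
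\[
\frac{S_i(X)}{z_N}=\frac{a_i\langle s,\Psi\rangle_i/T+o_p(1)}{\|\Psi\|_i/\sqrt T+o_p(1)} .
\]
Suppose that $a_i^2I_i>1+\eta$ and $a_i\|\Psi-s\|_i\le\eta\sqrt T/8$. Then $\|\Psi\|_i\ge\sqrt T/K$ and
\[
\frac{a_i\langle s,\Psi\rangle_i}{\sqrt T\|\Psi\|_i}\ge\frac{a_i(\|s\|_i-2\|\Psi-s\|_i)}{\sqrt T}\ge\sqrt{1+\eta}-\frac\eta4\ge1+\frac\eta8 .
\]
By Markov's inequality, the second supposition fails with probability at most $64K^4\zeta/\eta^2$. Now \eqref{eq:hit} follows from \eqref{eq:hitD}. \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}

\begin{lemma}\label{lem2}
Let $Q$ be any law on $\R^{M\times T}$ and let $0<\lambda\le h/2$. There is a $3/\lambda$-Lipschitz map $\Psi$, equivariant if $Q$ is sign-symmetric, such that
\[
\E_{Q_h}\|\Psi-s\|^2\le2\{J(h)-J(h+2\lambda)\}+\lambda MT/h^2 .
\]
\end{lemma}

\begin{lemma}\label{lem3}
Let the $\theta_i$ be as in (C2). For whatever data a procedure uses, let $\Lambda_i$ be the log likelihood ratio of $\theta_i=1$ against $\theta_i=0$ given $(\theta_k)_{k\ne i}$. Then its net power is at most $\mathbf P(\Lambda_i>\kappa\log N-2\log\log N)+o(1)$.
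\end{lemma}

\begin{lemma}\label{lem4}
Assume (C1) and (C2). Let the data be $X$, with error law $Q_h$ for a sign-symmetric $Q$ and $h\in[h_0,h_1]$. For fixed $0<\lambda\le h_0/2$,
\[
\mathbf P(\Lambda_i>\kappa\log N-2\log\log N)\le\Pi_h(Q;1-\eta)+\frac{16K^4}{\eta^2}\,\frac{J(h-\lambda)-J(h)}{NT}+o(1).
\]
\end{lemma}

Fix $\lambda\le h_0/2$ and put $\Delta(h)=\{J(h-\lambda)-J(h+2\lambda)\}/(NT)$. Since $J$ is nonincreasing and $J(h)\le KNT/h$, we have for every $Q$
\begin{equation}\label{eq:flat}
\int_{h_0}^{h_1}\Delta(h)\,dh\le6K\lambda/h_0 .
\end{equation}

(i) Let $Q\in\mathrm{conv}\,\cP$. For each $h\le h_1$, a procedure for $Q_{h_1}$ becomes a randomized procedure for $Q_h$ with the same net power if we first add noise. Apply Lemmas \ref{lem3} and \ref{lem4}, average over $h$ and use \eqref{eq:flat}. The net power under $Q_{h_1}$ is at most $\Pi(Q;1-\eta)+C\lambda+o(1)$, where $C$ depends only on $K,\eta,h_0,h_1$. Net power is affine in the error law, so its infimum over $\cP$ obeys the same bound. Take the infimum over $Q$, let $N\to\infty$, and then let $\lambda\to0$.

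(ii) Let $Q\in\mathrm{conv}\,\cP$, and suppose the errors have law $Q_{h_0}$. For $h\in[h_0,h_1]$, add noise of variance $h-h_0$ and run Algorithm \ref{alg} with the map of Lemma \ref{lem2}. Then \eqref{eq:hit} holds with $L=3/\lambda$ and
\begin{equation}\label{eq:zeta}
\zeta=\zeta(h)=2\Delta(h)+K\lambda/h_0^2 .
\end{equation}
Choose $h$ so that the resulting bound is at least its average over $[h_0,h_1]$. Since $\lambda$ is arbitrary, \eqref{eq:flat} shows that the supremum of $\Hit$ over randomized rankings is at least $\Pi(Q;1+\eta)-o(1)$, uniformly in $Q$.

Randomized rankings are measurable maps from $\R^{M\times T}$ to the simplex on the $N!$ permutations. They form a convex weak$^*$ compact subset of $L^\infty$. Under $Q_{h_0}$ the data have a density for each $\theta$, so $\Hit$ is affine and weak$^*$ continuous in the ranking. It is also affine in $Q$. The minimax theorem of \cite{fan} states that $\max\inf=\inf\max$ for a payoff that is concave and upper semicontinuous on a compact convex set and convex in its other argument. Hence one ranking has $\Hit\ge\Pi^*(\cP;1+\eta)-o(1)$ for all $P\in\cP$. Lemma \ref{lem1} completes the proof. \hfill$\Box$

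\subsection{Proof of Theorem \ref{th4}}

Let $\mu$ be a finitely supported prior on triples $(P,\kappa,(a_i))$, and let $Q$ be the resulting mixture of the laws $P$. Draw a triple, then $(Z,e)$, and put $x=e+\sqrt h\,g$. Let $s^Z$, $s^P$ and $s^Q$ be the scores of $P^Z_h$, $P_h$ and $Q_h$ at $x$. Then $s^P=\E(s^Z\mid x,P)$ and $s^Q=\E(s^Z\mid x)$, so that
\[
\E\|s^Z-s^P\|^2+\E\|s^P-s^Q\|^2=\E\|s^Z\|^2-\E\|s^Q\|^2=:NT\chi(h).
\]
By de Bruijn's identity, the mutual information between $Z$ and $x$ has derivative $-NT\chi(h)/2$ in $h$. At $h_0$ it is at most $\sup_z\mathrm{KL}(P^z_{h_0}\|Q^\circ)$. Thus $\int_{h_0}^{h_1}\chi(h)\,dh=o(1)$, uniformly in $\mu$.

Taking $\mu$ to be a point mass and using Markov's inequality gives
\begin{equation}\label{eq:oracle}
\Pi^Z(P;1+\eta)\le\Pi(P;1+\eta/2)+o(1),\qquad \Pi(P;1-\eta/2)\le\Pi^Z(P;1-\eta)+o(1).
\end{equation}
The impossibility statement follows from Theorem \ref{th3}(i) with $\cP=\{P\}$.

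For general $\mu$, let $\Psi$ be the map of Lemma \ref{lem2} for $Q_h$. The $\mu$-average of $\E_{P_h}\|\Psi-s^P\|^2/(NT)$ is at most $2\zeta(h)+2\chi(h)$, with $\zeta(h)$ as in \eqref{eq:zeta}. Algorithm \ref{alg} uses neither $\kappa$ nor $(a_i)$. Apply \eqref{eq:hit} to each triple, average over $\mu$, and choose $h$ and $\lambda$ as in the preceding proof. This gives a ranking for which the $\mu$-average of $\Hit-\Pi(P;1+\eta/2)$ is at least $-o(1)$, uniformly in $\mu$. This payoff is affine in $\mu$. By the minimax theorem, one ranking achieves the same bound for all triples. Now use \eqref{eq:oracle} and Lemma \ref{lem1}. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor}}

Conditioning on the event in (C5) preserves sign symmetry and changes probabilities by $o(1)$. Let $Z=(\Gamma,\Omega,(W_j,v_j)_j)$. Given $Z$, the periods are independent and Gaussian, with covariance matrices $C_t=(O_t^\top V_tO_t)\otimes\Sigma$. Here $V_t$ is the diagonal matrix of the $v_j^2$ in period $t$, and $O_t=1$ if $p=0$.

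The means and covariances are Lipschitz in $z$, with constants polynomial in $NT$, and the covariance of $P^z_{h_0}$ is at least $h_0\mathbf I$. So a net of the parameter set with polynomially small mesh approximates every $P^z_{h_0}$ within divergence one. Counting also the supports of $\Omega$, the logarithm of its size is
\[
O\big[\{r(N+T)+T+Nd\}\log(NT)\big]=o(NT).
\]
Thus (C4) holds with $Q^\circ$ the uniform mixture over the net.

Given $Z$, the entries $s^Z_{it}$ are independent over $t$ and centred normal, with variances $[(C_t+h\mathbf I)^{-1}]_{ii}\le1/h_0$. Hence the oracle information is $T^{-1}\sum_{t\le T}c_t^2[(C_t+h\mathbf I)^{-1}]_{ii}+o_p(1)$. The generalized least-squares identity gives
\[
c_t^2[C_t^{-1}]_{ii}=\Omega_{ii}\,\mathbf 1^\top O_t(O_t^\top V_tO_t)^{-1}O_t^\top\mathbf 1
=\Omega_{ii}\min_\beta(\mathbf 1-F_t\beta)^\top V_t^{-1}(\mathbf 1-F_t\beta).
\]
Moreover, $0\preceq C_t^{-1}-(C_t+h\mathbf I)^{-1}\preceq hC_t^{-2}\preceq hK^2\max_jv_j^{-4}\,\mathbf I$, the maximum being over period $t$. So the oracle information is within $K^5h_1+o_p(1)$ of $\Omega_{ii}\mathcal V$. Take $h_1=2h_0=\eta/(4K^7)$, add noise of variance $h_0$ to $X$, and apply Theorem \ref{th4} with $\eta/2$. This proves the first statement.

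For the second, give $Z$ to the procedure. Given $Z$ and $\theta_i=1$, we have $\Lambda_i\sim N(m,2m)$ with $m=a_i^2\Omega_{ii}\mathcal V'\kappa\log N$, where $\mathcal V'$ is $\mathcal V$ with the sum extended to $T+T_0$. By the Cauchy--Schwarz inequality, $\mathcal V'-\mathcal V\le(K\ell T_0/T)^{1/2}\to0$. Lemma \ref{lem3} gives the result. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem1}}

Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
\[
\log E_i\ge\frac1{2\sqrt{T_0}}\sum_{t>T}\tanh X_{it}-\frac14 .
\]
Given $(|e_{it}|)_{t>T}$, the sum has variance at most $T_0$. For a skilled fund and large $N$, its conditional mean is at least $\alpha_i\cosh^{-2}(K+1)\sum_{t>T}c_t\ind(|e_{it}|\le K)$. As $\rho\sqrt{T_0}\ge\sqrt{2\kappa}(\log N)^{1/4}$, condition (C3) and Chebyshev's inequality give $\mathbf P(E_i<\log^6N)\to0$.

Let $\mathcal S$ be the set of skilled funds with $R_i\le n\log^2N$ and $E_i\ge\log^6N$. Then $\E|\mathcal S|/n\ge\Hit-o(1)$. If $k=|\mathcal S|\ge n/\log N$ and $N$ is large, each $i\in\mathcal S$ has $R_iH_N/(\gamma k)\le\log^6N$. Hence $\mathcal S\subset\mathcal A_k$, so $\hat k\ge k$ and all of $\mathcal S$ is selected. In every case, at least $|\mathcal S|-n/\log N$ skilled funds are selected. \hfill$\Box$

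\subsection{Proof of Lemma \ref{lem2}}

We compare a sup-convolution \citep{ll} with the transport along the heat flow used by \cite{ov}. First let $Q$ have compact support. Put $U=-\log q_h$, $\vartheta=1-\lambda/h\ge1/2$ and
\[
U^\lambda(y)=\max_{y'}\Big\{U(y')-\frac{\|y'-y\|^2}{2\lambda}\Big\}.
\]
Since $\nabla^2U\preceq\mathbf I/h$, there is a unique maximizer $m(y)$. The map $m$ is the inverse of $y'\mapsto y'-\lambda\nabla U(y')$, which is the gradient of a $\vartheta$-strongly convex function. So $m$ is $2$-Lipschitz, and $u(y)=\{m(y)-y\}/\lambda$ is $3/\lambda$-Lipschitz. It is equivariant if $Q$ is sign-symmetric. The Hessian bound also gives
\begin{equation}\label{eq:up}
U^\lambda-U\le\lambda\big(\langle s,u\rangle-\tfrac\vartheta2\|u\|^2\big).
\end{equation}

For a lower bound, let $Y\sim Q_h$. The heat equation is the continuity equation whose velocity is half the score, and this velocity is Lipschitz because $Q$ has compact support. Its flow from level $h$ to level $h+2\lambda$ carries $Y$ to some $Y'\sim Q_{h+2\lambda}$. By Minkowski's inequality and the monotonicity of $J$, we have $\E\|Y'-Y\|^2\le\lambda^2J(h)$. Also $\E U(Y)$ is the entropy of $Q_h$, while $\E U(Y')$ is at least the entropy of $Q_{h+2\lambda}$. So de Bruijn's identity gives $\E U(Y')-\E U(Y)\ge\lambda J(h+2\lambda)$. Taking $y'=Y'$ in the definition of $U^\lambda$,
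\[
\E(U^\lambda-U)(Y)\ge\lambda\{J(h+2\lambda)-J(h)/2\}.
\]
Combining this with \eqref{eq:up}, the map $\Psi=\vartheta u$ satisfies
\begin{align*}
\E\|\Psi-s\|^2&=J(h)-\vartheta\,\E\big(2\langle s,u\rangle-\vartheta\|u\|^2\big)\\
&\le(1-\vartheta)J(h)+2\vartheta\{J(h)-J(h+2\lambda)\}.
\end{align*}
Since $J(h)\le MT/h$, this is the claim.

For general $Q$, condition on $\|e\|\le k$ and let $k\to\infty$ with $M$ and $T$ fixed. The smoothed densities converge pointwise and in $L^1$, and the scores converge pointwise. The scores have uniformly bounded fourth moments, so $J(h)$ and $J(h+2\lambda)$ converge. The maps $\Psi$ are equi-Lipschitz with bounded second moments, so a subsequence converges locally uniformly. Fatou's lemma gives the inequality for the limit. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem3}}

If more than $n\log N$ funds are selected, then $\TDP-\FDP\le1-\FDP\le N_1/(n\log N)$, which has mean $o(1)$. Let $\delta_i'$ equal $\delta_i$ when at most $n\log N$ funds are selected, and zero otherwise. The net power is then at most $\mathbf P(\delta'_i=1)+o(1)$. For any $y$, a change of measure gives
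\begin{align*}
\mathbf P(\delta_i'=1)&\le\mathbf P(\Lambda_i>y)+\frac{\exp(y)}N\sum_{i\le N}\Pp(\delta'_i=1\mid\theta_i=0)\\
&\le\mathbf P(\Lambda_i>y)+\frac{\exp(y)\,\pi_N\log N}{1-\pi_N}.
\end{align*}
Take $y=\kappa\log N-2\log\log N$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem4}}

Write the errors as $x=y+\sqrt\lambda\,g$, where $y\sim Q_{h-\lambda}$ and $g$ is an independent standard normal matrix. Put $u_t=a_i\rho c_t/\sqrt\lambda$, so that $\max_tu_t=O(\rho)$ and $\sum_tu_t^2=O(\log N)$. Let $\sigma_t$ be the sign of $x_{1t}$, and put $\bar x_t=\sigma_tx_t$ and $w_t=\sigma_tg_{it}$. By sign symmetry, $\sigma$ is uniform and independent of $(\bar x,w)$. Let $\nu$ be the conditional law of $w$ given $\bar x$.

When $\theta_i=1$, we have $\exp(-\Lambda_i)=q_h(x+A^i)/q_h(x)$, where $A^i$ is the signal matrix of fund $i$ alone. Expanding the Gaussian kernel gives
\begin{equation}\label{eq:lr}
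\exp(-\Lambda_i)=\exp\Big(-\frac12\sum_tu_t^2\Big)\int\exp\Big(-\sum_tu_t\sigma_tw_t\Big)\,\nu(dw).
\end{equation}

\noindent\emph{Step 1. A sequential tilt.} Let $\hat w_t$ be $w_t$ clipped to $[-\rho^{-1/4},\rho^{-1/4}]$. Define the following functions of $(\bar x,w)$:
\[
m_t=\E(w_t\mid\bar x,w_1,\dots,w_{t-1}),\qquad
b_t=\hat w_t-\E(\hat w_t\mid\bar x,w_1,\dots,w_{t-1}).
\]
For large $N$ we have $|u_tb_t|\le1/2$. The $b_t$ are martingale differences under $\nu$, so
\[
\nu_\sigma(dw)=\prod_t(1-u_t\sigma_tb_t)\,\nu(dw)
\]
is a probability measure for each $\sigma$. Keep $(\bar x,\sigma)$, and hence $\Lambda_i$, and redraw $w$ from $\nu_\sigma$. Summing over $\sigma$ shows that \emph{the law of $(\bar x,w)$ is unchanged}. Given $(\bar x,w)$, the signs are now independent with means $-u_tb_t$.

The variable
\[
\mathcal W=\exp\Big(-\sum_tu_t\sigma_tw_t\Big)\Big/\prod_t(1-u_t\sigma_tb_t)
\]
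has conditional mean, given $(\bar x,\sigma)$, equal to the integral in \eqref{eq:lr}. By Markov's inequality,
\[
\Lambda_i\le\frac12\sum_tu_t^2-\log\mathcal W+O_p(1).
\]
Since $\sum_t|u_tb_t|^3=O(\rho^{1/4}\log N)$, a Taylor expansion gives
\[
\log\mathcal W=-\sum_tu_t\sigma_t(w_t-b_t)+\frac12\sum_tu_t^2b_t^2+o(\log N).
\]
Given $(\bar x,w)$, the first term has mean $\sum_tu_t^2b_t(w_t-b_t)$, and its variance has expectation $O(\log N)$. Therefore
\[
\Lambda_i\le\frac12\sum_tu_t^2\big\{1-w_t^2+(w_t-b_t)^2\big\}+o_p(\log N).
\]
The $w_t^2$ are i.i.d.\ $\chi^2_1$, so $\sum_tu_t^2(1-w_t^2)=o_p(\log N)$. Also $\E(w_t-b_t-m_t)^2\le\E(w_t-\hat w_t)^2\to0$ uniformly in $t$. We conclude that
\begin{equation}\label{eq:lam}
\Lambda_i\le\frac12\sum_tu_t^2m_t^2+o_p(\log N).
\end{equation}

\noindent\emph{Step 2. Comparison with the score.} The sum in \eqref{eq:lam} depends only on $(\bar x,w)$, so its law can be computed in the original model. There, put
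\[
\tilde s_{it}=\sigma_tm_t/\sqrt\lambda=\E(g_{it}\mid x,g_{i1},\dots,g_{i,t-1})/\sqrt\lambda .
\]
Then $\frac12\sum_tu_t^2m_t^2=\kappa\log N\cdot a_i^2\|\tilde s\|_i^2/T$ and $\E(\tilde s_{it}\mid x)=s_{it}(x)$.

Let $s'$ be the score of $Q_{h-\lambda}$, and let $\mathcal F_t$ be generated by $x_t$ and all $(y_{t'},g_{t'})$ with $t'\ne t$. Integrating a test function by parts, in $g_{it}$ and in $y_{it}$ respectively, shows that
\[
\E(g_{it}\mid\mathcal F_t)/\sqrt\lambda=\E\{s'_{it}(y)\mid\mathcal F_t\}.
\]
The variables on which $\tilde s_{it}$ conditions are $\mathcal F_t$-measurable, so $\E\tilde s_{it}^2\le\E(s'_{it})^2$. Hence
\[
\sum_{i\le N}\sum_t\E(\tilde s_{it}-s_{it})^2=\sum_{i\le N}\sum_t\big(\E\tilde s_{it}^2-\E s_{it}^2\big)\le J(h-\lambda)-J(h).
\]
By \eqref{eq:lam}, the probability in the lemma is at most $\mathbf P(a_i^2\|\tilde s\|_i^2/T>1-\eta/2)+o(1)$. On this event, either $a_i^2I_i>1-\eta$ or $a_i\|\tilde s-s\|_i>\eta\sqrt T/4$. Markov's inequality completes the proof. \hfill$\Box$

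\end{document}
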